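\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A short proof of model identification and local linear convergence of coordinate descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a nondegenerate composite problem, cyclic proximal coordinate descent finds the model of its limit in finitely many epochs.
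Klopfenstein, Bertrand, Gramfort, Salmon and Vaiter showed that, under restricted injectivity, it then converges linearly, at a rate set by the spectral radius $\rho$ of the Jacobian of one epoch.
We give a self-contained proof of about one page.
A single Taylor expansion of the optimality conditions yields the Jacobian as a Gauss--Seidel splitting, from which $\rho<1$ follows in a few lines; no proximity operator is differentiated.
We obtain every rate $\nu\in\,]\rho,1[$.
The original statement also allows $\nu=\rho$, and we show on a Lasso with three features that this endpoint is false.
\end{abstract}

\section{Introduction}

\subsection{Coordinate descent}

Coordinate descent (CD) is a standard solver for the Lasso \citep{Tibshirani96}, sparse logistic regression and the dual of the support-vector machine (SVM).
These problems share the form
\begin{equation}\label{eq:pb}
    x^\star \in \argmin_{x\in\bbR^p} \Phi(x) \enspace, \qquad
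    \Phi = f + g \enspace, \qquad g(x)=\sum_{j=1}^p g_j(x_j) \enspace,
\end{equation}
where all functions are convex and only $f$ is required to be smooth.
We study \textbf{cyclic} CD with \textbf{prox-linear} updates: an epoch takes one proximal gradient step on each coordinate in turn.

The linear convergence of this method has been approached in two ways.
\begin{itemize}
    \item \textbf{Error bounds and growth conditions.}
    These compare the decrease of $\Phi$ over an epoch with the optimality gap \citep{Luo_Tseng92,Tseng_Yun09}; see \citet{Gladin_Ibodova26} for recent bounds on box-constrained quadratics.
    The resulting factor is in general larger than the asymptotic rate.
    \item \textbf{Linearization.}
    This describes the asymptotic rate by a spectral radius.
    For smooth systems of equations it is classical \citep{Ortega_Rockoff66,Ortega_Rheinboldt70}.
    \citet[Prop.~4]{Bilenne15} treated polyhedral constraints, and \citet{Klopfenstein20} treated general separable penalties.
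    The linearized epoch was later used to analyze Anderson acceleration \citep{Bertrand_Massias21,Bertrand22}.
\end{itemize}

Our subject is the theorem of \citet{Klopfenstein20}; all comparisons refer to their 2020 preprint.
Their proof goes through seven lemmas.
It differentiates each proximity operator with the implicit function theorem and multiplies the Jacobians of the coordinate updates.
It then conjugates the product by a matrix square root, studies the resulting relaxed projections, and concludes with a theorem of \citet[Sec.~2.1.2]{Polyak87}.
In the polyhedral setting, \citet{Bilenne15} also forms a product of coordinate Jacobians, converts it into a matrix splitting by a separate lemma, and invokes the Ostrowski--Reich theorem.
We show that the product is not needed: the optimality conditions give the splitting directly, for any penalty covered by the theorem.

\subsection{Model identification}

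A nonsmooth penalty holds some coordinates of $x^\star$ at kinks of the functions $g_j$, for instance at zero for the Lasso.
An algorithm \emph{identifies the model} if these coordinates are exact after finitely many iterations.
Such results start with \citet{Bertsekas76} for projected gradient.
A general theory based on partial smoothness is due to \citet{Hare_Lewis04}.
It was applied to Forward-Backward by \citet{Liang14} and to CD by \citet{Klopfenstein20}.

For separable penalties this theory can be avoided.
\citet[Lemma~1]{Nutini19} observed that it suffices to check that $x_j^\star$ solves the proximal subproblem, and \citet[Sec.~6]{Nutini22} carried the argument over to block CD.
We use their argument in Section~\ref{sec:id}.

\subsection{Notation}

\paragraph{General notation.}
Let $[p]=\{1,\dots,p\}$, and let $\cS^c$ be the complement of $\cS\subseteq[p]$.
The symbol $\norm{\cdot}$ stands for the Euclidean norm and its operator norm, $w^*$ for a conjugate transpose, and $\cJ\psi$ for a Jacobian.
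The spectral radius of a square matrix $B$ is $\rho(B)=\lim_i\norm{B^i}^{1/i}$ (Gelfand's formula).

\paragraph{Convex analysis.}
We write $\partial$ for the subdifferential and $\ri$ for the relative interior.
We need only the following textbook facts.
If $h$ is proper, closed and convex and $\gamma>0$, then $\prox_{\gamma h}$ is single-valued and $1$-Lipschitz, and
\begin{equation}\label{eq:prox}
    t=\prox_{\gamma h}(s) \iff (s-t)/\gamma\in\partial h(t) \enspace.
\end{equation}
A minimizer of \eqref{eq:pb} satisfies $-\nabla_j f(x^\star)\in\partial g_j(x_j^\star)$ for every $j$.
Finally, $\ri\partial g(x^\star)=\prod_j\ri\partial g_j(x_j^\star)$.

\paragraph{Coordinate descent.}
Let $L_j$ be a Lipschitz constant of $\nabla_j f$ with respect to $x_j$, and fix step sizes $0<\gamma_j\le 1/L_j$.
The map $\cP_j:\bbR^p\to\bbR^p$ replaces $x_j$ by $\prox_{\gamma_jg_j}(x_j-\gamma_j\nabla_jf(x))$ and keeps the other coordinates.
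CD is the iteration
\begin{equation}\label{eq:cd}
    x^{(k+1)}=\psi(x^{(k)}) \enspace, \qquad \psi=\cP_p\circ\dots\circ\cP_1 \enspace.
\end{equation}
Given $x\in\bbR^p$, we always write
\[
    y=\psi(x) \enspace, \qquad z^j=(y_1,\dots,y_{j-1},x_j,\dots,x_p) \enspace,
\]
so that $z^j$ is the point to which $\cP_j$ is applied during the epoch.

\subsection{Assumptions on the composite problem}

The assumptions, here and below, are those of \citet{Klopfenstein20}, except that non degeneracy is asked of one minimizer only.

\begin{assumption}[Smoothness]\label{ass:f}
The function $f$ is convex and differentiable on $\bbR^p$, and $\nabla f$ is Lipschitz.
\end{assumption}
\begin{assumption}[Convex penalties]\label{ass:g}
Each $g_j:\bbR\to\bbR\cup\{+\infty\}$ is a closed proper convex function.
\end{assumption}
\begin{assumption}[Existence]\label{ass:ex}
The function $\Phi$ has a minimizer $x^\star$, fixed from now on.
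\end{assumption}
\begin{assumption}[Non degeneracy]\label{ass:nd}
This minimizer satisfies $-\nabla f(x^\star)\in\ri\partial g(x^\star)$.
\end{assumption}

\subsection{Contributions}

\begin{itemize}
    \item We give a short proof of local linear convergence (Theorem~\ref{thm:rate}).
    It starts from the same inclusion as the known direct proof of identification (Theorem~\ref{thm:id}), and uses nothing beyond Taylor's formula and the facts recalled above.
    \item We show that the endpoint $\nu=\rho$ must be removed from the original statement (Proposition~\ref{prop:cex}).
    All the rest of that statement is contained in Theorem~\ref{thm:rate}.
    \item We note that the same proof covers steps $\gamma_j<2/L_j$ and block penalties such as the group Lasso.
\end{itemize}

\section{Model identification for CD}\label{sec:id}

The model of $x^\star$ is described by a set of indices.

\begin{definition}[Generalized support, \citealt{Nutini19,Klopfenstein20}]
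The generalized support of $x^\star$ is
\[
    \cS=\{j\in[p] : \partial g_j(x_j^\star)\text{ has exactly one element}\} \enspace.
\]
\end{definition}

\textbf{Examples.}
For the $\ell_1$ norm, $\cS=\{j : x_j^\star\ne0\}$.
For the constraints $0\le x_j\le C$ of the dual SVM, $\cS=\{j : 0<x_j^\star<C\}$.

\begin{theorem}[Model identification]\label{thm:id}
Let Assumptions~\ref{ass:f} to~\ref{ass:nd} hold.
Then $\psi(x)_{\cS^c}=x^\star_{\cS^c}$ for every $x$ close enough to $x^\star$.
In particular, if the iterates \eqref{eq:cd} tend to $x^\star$, then $x^{(k)}_{\cS^c}=x^\star_{\cS^c}$ for all large $k$.
\end{theorem}

\begin{proof}
Each $\cP_j$ is Lipschitz, and fixes $x^\star$ by \eqref{eq:prox}. Hence
\begin{equation}\label{eq:lip}
    y-x^\star=O(\norm{x-x^\star}) \enspace, \qquad z^j-x^\star=O(\norm{x-x^\star}) \enspace.
\end{equation}
By \eqref{eq:prox} again, $y_j$ is the only real number $t$ such that
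\begin{equation}\label{eq:opt}
    \frac{x_j-t}{\gamma_j}-\nabla_jf(z^j)\in\partial g_j(t) \enspace.
\end{equation}
Let $j\notin\cS$ and try $t=x_j^\star$.
As $x\to x^\star$, the left side tends to $-\nabla_jf(x^\star)$.
The interval $\partial g_j(x_j^\star)$ has more than one point, so by Assumption~\ref{ass:nd} this limit lies in its interior.
Thus $t=x_j^\star$ satisfies \eqref{eq:opt} for $x$ near $x^\star$, and $y_j=x_j^\star$.
\end{proof}

\textbf{Comments on Theorem~\ref{thm:id}.}
This is the argument of \citet{Nutini19,Nutini22}, written for the map $\psi$.
It does not need the second derivatives that \citet{Klopfenstein20} assume at this stage.

\section{Local convergence rates}\label{sec:rate}

The rate depends on second-order information at $x^\star$.

\begin{assumption}[Locally $\cC^2$]\label{ass:c2}
The function $f$ is $\cC^2$ near $x^\star$, and $g_j$ is $\cC^2$ near $x_j^\star$ whenever $j\in\cS$.
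\end{assumption}

We set $H=\nabla^2f(x^\star)$ and, for $j\in\cS$, $c_j=g_j''(x_j^\star)\ge0$.

\begin{assumption}[Restricted injectivity]\label{ass:inj}
The block $H_{\cS,\cS}$ is positive definite.
\end{assumption}

If $\cS$ is empty, Theorem~\ref{thm:id} already gives finite termination, so we suppose $\cS\neq\emptyset$.
Let $E$ be the strictly lower triangular part of $H_{\cS,\cS}$, and define
\begin{equation}\label{eq:MN}
    M=H_{\cS,\cS}+\diag(c_j)_{j\in\cS} \enspace, \qquad
    N=E+\diag(1/\gamma_j+c_j)_{j\in\cS} \enspace.
\end{equation}
The matrix $M$ is positive definite.
The matrix $N$ is triangular with a positive diagonal, hence invertible.

\begin{theorem}[Local linear convergence]\label{thm:rate}
Suppose that
\begin{enumerate}
    \item Assumptions~\ref{ass:f} to~\ref{ass:inj} are satisfied;
    \item the iterates \eqref{eq:cd} tend to $x^\star$.
\end{enumerate}
Then $\psi$ is differentiable at $x^\star$, and $J=\cJ\psi_{\cS,\cS}(x^\star)$ satisfies
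\[
    J=\Id-N^{-1}M \enspace, \qquad \rho(J)<1 \enspace.
\]
Moreover, to each $\nu\in\,]\rho(J),1[$ correspond $K>0$ and $C>0$ such that, for $k\ge K$,
\begin{equation}\label{eq:rate}
    x^{(k)}_{\cS^c}=x^\star_{\cS^c}
    \quad\text{and}\quad
    \norm{x^{(k)}_\cS-x^\star_\cS}\le C\nu^{k-K}\norm{x^{(K)}_\cS-x^\star_\cS} \enspace.
\end{equation}
\end{theorem}

Appendix~\ref{app:rate} contains the full proof, which has three steps.
\begin{itemize}
    \item For $j\in\cS$, the inclusion \eqref{eq:opt} is an equation.
    Its first-order expansion is a triangular system with matrix $N$, which gives $J$.
    \item The matrix $N+N^\top-M$ is diagonal and positive definite.
    Testing it on an eigenvector of $J$ gives $\rho(J)<1$.
    \item In the norm $\sum_i\nu^{-i}\norm{J^iw}$, the matrix $J$ contracts by the factor $\nu$ with a margin, and the margin absorbs the Taylor remainder.
\end{itemize}

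\textbf{Origin of the tools.}
Linearizing the equations of a whole sweep is how smooth nonlinear Gauss--Seidel methods are analyzed in \citet[Ch.~10]{Ortega_Rheinboldt70}.
In our setting the bound \eqref{eq:lip} is available beforehand, so no implicit function theorem is required.
The second step is the usual eigenvector proof of the Householder--John theorem, which extends the Ostrowski--Reich theorem \citep[see][Ch.~3, for the latter]{Varga00}.
The third is a form of the adapted-norm proof of Ostrowski's theorem on attracting fixed points \citep[Sec.~10.1]{Ortega_Rheinboldt70}.
We claim none of these devices; our contribution is the direct reduction of the nonsmooth theorem to them.
All three are written out in full.

\textbf{Comments on Theorem~\ref{thm:rate}.}
Restricted injectivity and the bound on the steps are used only to obtain
\[
    M\succ0 \qquad\text{and}\qquad 2/\gamma_j+c_j-H_{jj}>0 \quad (j\in\cS) \enspace.
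\]
The theorem therefore holds for $0<\gamma_j<2/L_j$.
It also holds with $M\succ0$ in place of Assumption~\ref{ass:inj}; this condition, used by \citet{Bertrand22}, is automatic for the elastic net.

\citet{Klopfenstein20} ask about block updates.
Suppose that each $x_j$ is a vector, and that for each block either $g_j$ is $\cC^2$ near $x_j^\star$ (these blocks form $\cS$) or $-\nabla_jf(x^\star)$ is interior to $\partial g_j(x_j^\star)$.
This is the case for a nondegenerate group Lasso.
Both proofs then apply as written, with $c_j=\nabla^2g_j(x_j^\star)$, with $\Id/\gamma_j$ for $1/\gamma_j$, and with ``triangular'' and ``diagonal'' understood blockwise.

\section{An example}\label{sec:example}

\citet{Klopfenstein20} state \eqref{eq:rate} for $\nu\in[\rho(J),1[$.
The fixed point theorem they invoke gives the rates $\rho(J)+\varepsilon$ with $\varepsilon>0$, and a Jordan block shows that no proof can give more.

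\begin{proposition}[Failure of the endpoint]\label{prop:cex}
There is a Lasso problem with $p=3$, with steps $\gamma_j=1/L_j$ and a starting point, for which the hypotheses of Theorem~\ref{thm:rate} hold, the minimizer is unique, $\rho(J)=1/4$, and
\[
    \norm{x^{(k)}-x^\star}\ge\tfrac32\,k\,4^{-k} \qquad\text{for all } k\ge0 \enspace.
\]
Hence no choice of $K$ and $C$ makes \eqref{eq:rate} true for $\nu=\rho(J)$.
\end{proposition}

The Gram matrix of this problem is $(2^{-|i-j|})_{i,j\in[3]}$, and the iterates are computed exactly in Appendix~\ref{app:cex}.

\textbf{Limits.}
The general conclusion is thus $\limsup_k\norm{x^{(k)}-x^\star}^{1/k}\le\rho(J)$, and the example attains equality.
A polynomial factor does not change the limiting slope on a logarithmic scale, so the example is consistent with the experiments of \citet{Klopfenstein20}.
As in their work, convergence of the iterates is a hypothesis, and we give no bound on $K$.

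\medskip
\textbf{Conclusion and future work.}
Identification and the local rate of CD both follow from the inclusion \eqref{eq:opt}.
Outside the generalized support it is solved by $x_j^\star$, and on the generalized support it is a Gauss--Seidel step up to first order.
It would be interesting to know whether an equally short argument handles blocks that are partly smooth relative to a curved manifold.

\appendix

\section{Proof of local linear convergence (Theorem~\ref{thm:rate})}\label{app:rate}

\begin{proof}
\textbf{The Jacobian.}
Let $x$ be near $x^\star$, and put $u=x-x^\star$ and $v=y-x^\star$.
Theorem~\ref{thm:id} gives $v_{\cS^c}=0$.
For $j\in\cS$, the point $y_j$ is near $x_j^\star$ by \eqref{eq:lip}, so $g_j$ is differentiable there and \eqref{eq:opt} reads
\[
    (u_j-v_j)/\gamma_j=\nabla_jf(z^j)+g_j'(y_j) \enspace.
\]
Expand the right side at $x^\star$.
The constant term $\nabla_jf(x^\star)+g_j'(x_j^\star)$ vanishes, and the remainder is $o(\norm{u})$ by \eqref{eq:lip}:
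\[
    (u_j-v_j)/\gamma_j=\sum_{i<j}H_{ji}v_i+\sum_{i\ge j}H_{ji}u_i+c_jv_j+o(\norm{u}) \enspace.
\]
Collecting the terms in $v$ and using \eqref{eq:MN}, we obtain
\begin{equation}\label{eq:lin}
    Nv_\cS=(N-M)u_\cS-Ru_{\cS^c}+o(\norm{u}) \enspace,
\end{equation}
where, for $j\in\cS$ and $i\notin\cS$, the entry $R_{ji}$ is $H_{ji}$ if $i>j$ and $0$ otherwise.
Since $N$ is invertible, $v$ is a linear function of $u$ up to $o(\norm{u})$.
That is, $\psi$ is differentiable at $x^\star$, and $J=\Id-N^{-1}M$.

\medskip
\textbf{The spectral radius.}
The off-diagonal entries of $N+N^\top$ and of $M$ agree, and $H_{jj}\le L_j\le1/\gamma_j$. Therefore
\begin{equation}\label{eq:pos}
    N+N^\top-M=\diag(2/\gamma_j+c_j-H_{jj})_{j\in\cS}\succ0 \enspace.
\end{equation}
Let $Jw=\lambda w$ for a complex vector $w\neq0$, so that $(N-M)w=\lambda Nw$.
With $m=w^*Mw>0$ and $n=w^*Nw$, this gives $n-m=\lambda n$, while \eqref{eq:pos} gives $2\operatorname{Re}n>m$.
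Hence
\[
    |\lambda|^2|n|^2=|n-m|^2=|n|^2-m\,(2\operatorname{Re}n-m)<|n|^2 \enspace,
\]
and $|\lambda|<1$.

\medskip
\textbf{The rate.}
Fix $\nu\in\,]\rho(J),1[$.
By Gelfand's formula, $C=\sum_{i\ge0}\nu^{-i}\norm{J^i}$ is finite.
The norm $V(w)=\sum_{i\ge0}\nu^{-i}\norm{J^iw}$ satisfies
\[
    \norm{w}\le V(w)\le C\norm{w} \enspace, \qquad V(Jw)=\nu V(w)-\nu\norm{w} \enspace.
\]
Put $w_k=x^{(k)}_\cS-x^\star_\cS$.
Since $x^{(k)}\to x^\star$, Theorem~\ref{thm:id} and \eqref{eq:lin} provide $K>0$ such that, for all $k\ge K$, we have $x^{(k)}_{\cS^c}=x^\star_{\cS^c}$ and $\norm{w_{k+1}-Jw_k}\le(\nu/C)\norm{w_k}$.
For these $k$,
\[
    V(w_{k+1})\le V(Jw_k)+C\norm{w_{k+1}-Jw_k}\le\nu V(w_k) \enspace.
\]
Thus $\norm{w_k}\le V(w_k)\le\nu^{k-K}V(w_K)\le C\nu^{k-K}\norm{w_K}$, which is \eqref{eq:rate}.
\end{proof}

\section{Proof of the failure of the endpoint (Proposition~\ref{prop:cex})}\label{app:cex}

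\begin{proof}
Let $\one=(1,1,1)^\top$ and
\[
    Q=\begin{pmatrix}1&1/2&1/4\\ 1/2&1&1/2\\ 1/4&1/2&1\end{pmatrix} \enspace.
\]
The leading minors of $Q$ are $1$, $3/4$ and $9/16$, so $Q\succ0$.
Take $A=Q^{1/2}$, $b=A\one+A^{-1}\one$, $f(x)=\frac12\norm{Ax-b}^2$ and $g(x)=\norm{x}_1$.
Then $\nabla f(x)=Q(x-\one)-\one$.
The unique minimizer is $x^\star=\one$, we have $\cS=[3]$ and $\gamma_j=L_j=1$, and Assumptions~\ref{ass:f} to~\ref{ass:inj} hold.

Write $u=x-\one$.
The map $\cP_j$ soft-thresholds, at level $1$, the number $2-\sum_{i\ne j}Q_{ji}u_i$.
The off-diagonal entries in each row of $Q$ are positive and sum to at most $1$.
On the cube $\norm{u}_\infty\le1$, this number is therefore at least $1$, the update is $u_j\leftarrow-\sum_{i\ne j}Q_{ji}u_i$, and the cube is preserved.
Performing the three updates in order shows that, on the cube, an epoch is exactly $u\mapsto Ju$, with
\[
    J=\begin{pmatrix}0&-1/2&-1/4\\ 0&1/4&-3/8\\ 0&0&1/4\end{pmatrix} \enspace, \qquad \rho(J)=\tfrac14 \enspace.
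\]
Start from $u^{(0)}=(0,0,1)^\top$.
Then $u^{(k)}=J^ku^{(0)}\to0$, and by induction
\[
    u_3^{(k)}=4^{-k} \enspace, \qquad u_2^{(k)}=-\tfrac32\,k\,4^{-k} \enspace.
\]
So $4^k\norm{u^{(k)}}\ge3k/2$ is unbounded, whereas \eqref{eq:rate} with $\nu=1/4$ would make it bounded.
\end{proof}

\end{document}
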